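# Randomized Smoothing for Datasets of All Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing fixes a noise distribution and then trains a classifier to see through it. The cotype barrier of Yang et al. (2020) limits every smoothing scheme that keeps two distant *points* distinguishable. A classifier, however, must distinguish two distant *classes*. How large can the certified radius be then?

We consider arbitrary, possibly input-dependent, schemes that can fit any two classes of $n$ points at distance 1 with confidence $1-\delta$. (1) We determine the optimal radius in $\ell_p^d$ up to universal constants, simultaneously in $p$, $d$, $n$ and $\delta$. (2) For $1\le p\le2$ we find its exact limit in high dimension and at high confidence. The formula changes at $n=1/\delta$, and in $\ell_2$ no scheme beats Gaussian noise. (3) At fixed confidence, the radius is $O(1/\sqrt{\min(d,\log n)})$ in every norm. For large datasets the ranking given by cotype is reversed: $\ell_\infty$ is as easy as $\ell_2$, and $\ell_1$ is the hardest norm of all.

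## 1. Introduction

A smoothed classifier returns the label that a base classifier most often assigns to a noisy copy of the input (Lecuyer et al., 2019; Cohen et al., 2019). More noise gives a larger certified radius but makes the base classifier's task harder.

Yang et al. (2020) formalized this tension through *useful smoothing schemes*. Their accuracy condition asks that any two points at distance 1 can be told apart after smoothing. They bounded the radius of such schemes by the reciprocal of the cotype 2 constant of the norm. This gives $O(d^{-1/2})$ in $\ell_\infty$ and no obstruction in $\ell_1$ or $\ell_2$.

That condition allows a different base classifier for each pair of points. We ask for one base classifier that serves a whole labelled dataset.

1. We find the optimal radius in every $\ell_p^d$, for every class size and every confidence of at least $0.99$, up to universal constants (Theorem 3.2 and Table 1).
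2. We find the exact asymptotic radius for $1\le p\le2$ (Theorem 3.3). The optimal scheme embeds the input in Hilbert space and adds Gaussian noise.
3. We show that no norm avoids the loss caused by large classes (Theorem 5.2).

| Adversary | $n=1$ | $2\le n\le e^d$ | $n\ge e^d$ |
|---|---|---|---|
| $\ell_1$ | $1$ | $(\log n)^{-1}$ | $d^{-1}$ |
| $\ell_2$ | $1$ | $(\log n)^{-1/2}$ | $d^{-1/2}$ |
| $\ell_p$, $p>2$ | $d^{1/p-1/2}$ | $d^{1/p-1/2}(\log n)^{-1/p}$ | $d^{-1/2}$ |
| $\ell_\infty$ | $d^{-1/2}$ | $d^{-1/2}$ | $d^{-1/2}$ |

*Table 1. Order of the optimal radius at fixed confidence. The column $n=1$ has the cotype rates.*

## 2. Related Works

**Limits of smoothing.** The closest work is the no-go theorem of Yang et al. (2020), which builds on Andoni et al. (2018). Blum et al. (2020) and Kumar et al. (2020) relate the radius of additive noise to its magnitude. Głuch and Urbanke (2020) and Mohapatra et al. (2021) show that Gaussian smoothing can destroy the accuracy of a given base classifier. Our bounds cover every scheme and allow the base classifier to be chosen after seeing the data.

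**Random partitions.** Reporting the cell of a random partition is a smoothing scheme, and Głuch and Urbanke use partitions to build robust classifiers. The separation modulus of $\ell_p^d$ has order $d^{\max(1/2,1/p)}$ (Charikar et al., 1998; Naor, 2021). For $n$-point subsets and $p\le2$, its worst-case order is $(\log n)^{1/p}$ (see Naor, 2021). These rates in Table 1 are therefore known for partitions. Lower bounds for partitions assume cells of bounded diameter and a Lipschitz bound at every scale. We assume neither, and at high confidence general schemes beat those rates.

**Hashing and sketching.** Our lower bounds use hypercontractivity as in Motwani et al. (2007), robust expansion as in Panigrahy et al. (2010), and a spectral comparison of two scales as in O'Donnell et al. (2014). Exponents like ours for $p>2$ occur for linear sketches (Ganguly and Woodruff, 2018). A smoothing scheme gives less to work with than a hash family: robustness only bounds a likelihood ratio by $O(1/\delta)$ on a constant fraction of the mass.

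## 3. Randomized Smoothing for Classes

Let $T=(\mathbb R^d,\|\cdot\|)$. A *smoothing scheme* is a family $\{q_x\}_{x\in\mathbb R^d}$ of probability measures on a space $\Omega$. A *base classifier* is a measurable $\varphi:\Omega\to[0,1]$, and $q_x(\varphi)=\int\varphi\,dq_x$.

**Definition 3.1.** A scheme is *$(\varepsilon,\delta,n)$-useful* for $T$ if it has the following properties.

1. **(Robustness)** If $\|x-y\|\le\varepsilon$ and $q_x(\varphi)\ge1-\delta$, then $q_y(\varphi)\ge1/2$.
2. **(Accuracy)** If $X_+$ and $X_-$ have at most $n$ points each and $\operatorname{dist}(X_+,X_-)\ge1$, then some $\varphi$ has $q_x(\varphi)\ge1-\delta$ on $X_+$ and $q_x(\varphi)\le\delta$ on $X_-$.

Let $R(T;n,\delta)$ be the supremum of the $\varepsilon$ for which such a scheme exists.

Thus a useful scheme certifies every point of every such dataset at radius $\varepsilon$. For $n=1$ this is essentially the definition of Yang et al. with $s=1/2-\delta$ and $\ell=1-2\delta$. Their theorem needs $s/\ell$ to be a small constant, so it does not cover even this case. Our constructions use atomless measures on standard Borel spaces, so they can be recoded with $\Omega=\mathbb R^d$ and with sets as classifiers.

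Clearly $R\le1$, and $R$ is nonincreasing in $n$. Distorting the norm by a factor $D$ changes $R$ by at most that factor.

Throughout, $\delta\le1/100$, the letters $c,C$ denote positive universal constants, and
$$K=\log(1/\delta),\qquad L=\log n,\qquad a=\min(d,K),\qquad b=\min(d,K+L).$$

**Theorem 3.2.** For all $p\in[1,\infty]$ and all $d,n\ge1$, up to universal constant factors,
$$R(\ell_p^d;n,\delta)\asymp\Big(\frac ab\Big)^{1/p}\min\Big\{1,\Big(\frac ad\Big)^{1/2-1/p}\Big\}.$$

**Theorem 3.3.** Fix $p\in[1,2]$ and $\beta\ge0$. If $K\to\infty$, $L/K\to\beta$ and $d/K\to\infty$, then
$$R(\ell_p^d;n,\delta)^p\longrightarrow\begin{cases}\dfrac1{4(1+\beta)}&\text{if }\beta\le1,\\[2mm]\dfrac1{2(1+\sqrt\beta)^2}&\text{if }\beta\ge1.\end{cases}$$

## 4. Schemes That Attain the Optimal Radius

### 4.1. Gaussian Noise

Gallager's (1965) random coding exponent for orthogonal Gaussian signals is
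$$E(\Gamma,L)=\max_{0\le\rho\le1}\Big(\frac{\rho\,\Gamma}{1+\rho}-\rho L\Big).$$
The solution of $E(\Gamma,L)=K$ is
$$\Gamma^*(K,L)=\begin{cases}2(K+L)&\text{if }L\le K,\\(\sqrt K+\sqrt L)^2&\text{if }L\ge K.\end{cases}$$
The limit in Theorem 3.3 equals $1/(2\Gamma^*(1,\beta))$. We first show that Gallager's exponent holds for arbitrary separated classes.

**Lemma 4.1.** Let $X_\pm$ be sets of at most $n$ points each in Euclidean space, at distance at least $D$. Under standard Gaussian noise, some classifier errs with probability at most $e^{-E(D^2/4,L)}$ at every point of $X_+\cup X_-$.

*Proof.* By the minimax theorem, it suffices to bound the Bayes error for each prior $\pi$ that charges both classes. Fix $\rho\in[0,1]$, put $\alpha=1/(1+\rho)$, and define
$$F_\pm(t,y)=\Big(\sum_{x\in X_\pm}\big(\pi_xe^{\langle x,y\rangle-t|x|^2/2}\big)^\alpha\Big)^{1/\alpha},\qquad H=\sqrt{F_+F_-}.$$
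Let $Y_t$ be Brownian motion. Since $\alpha\le1$, the Bayes error is at most $\mathbb E\min(F_+,F_-)(1,Y_1)\le\mathbb EH(1,Y_1)$.

Weight the points of $X_\pm$ in proportion to the summands above. Let $m_\pm$ be their mean and $V_\pm$ their total variance. Then
$$\nabla\log F_\pm=m_\pm,\qquad\Delta\log F_\pm=\alpha V_\pm,\qquad\partial_t\log F_\pm=-\tfrac12(|m_\pm|^2+V_\pm).$$
Hence
$$\frac{(\partial_t+\frac12\Delta)H}{H}=-\frac{1-\alpha}4(V_++V_-)-\frac18|m_+-m_-|^2\le-\frac{1-\alpha}4D^2.$$
The inequality holds because $\alpha\ge1/2$ and $V_++V_-+|m_+-m_-|^2$ is an average of squared distances between the classes. Therefore $\mathbb EH(1,Y_1)\le e^{-(1-\alpha)D^2/4}H(0,0)$. Finally, $H(0,0)\le n^\rho$ by Hölder's inequality. ∎

Write $\Phi$ for the standard Gaussian CDF.

**Theorem 4.2.** For $1\le p\le2$ and every $d$,
$$R(\ell_p^d;n,\delta)^p\ge\frac{\Phi^{-1}(1-\delta)^2}{4\,\Gamma^*(K,L)}.$$

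*Proof.* By Schoenberg (1938), there is a map $J:\mathbb R^d\to\ell_2$ with $\|Jx-Jy\|_2^2=\|x-y\|_p^p$. For $p=2$ take the identity. Add independent $\mathcal N(0,\sigma^2)$ noise to the coordinates of $Jx$, where $\sigma^2=1/(4\Gamma^*)$.

Lemma 4.1, applied in the span of the embedded data, gives accuracy. The certificate of Cohen et al. (2019) gives robustness whenever $\|Jx-Jy\|_2\le\sigma\Phi^{-1}(1-\delta)$. ∎

Since $\Phi^{-1}(1-\delta)^2\sim2K$, this proves the lower bound in Theorem 3.3. It also proves the lower bound in Theorem 3.2 when $p\le2$ and $K+L\le d$.

### 4.2. Other Additive Noises

The remaining cases are handled by additive noise in Appendix A. For $p>2$ we add two noises. A bounded one absorbs the many small coordinates of a perturbation, and one with density proportional to $e^{-\|z\|_p^p}$ absorbs the few large coordinates.

Isotropic Gaussian noise is not enough here. Already for $n=1$, its radius is at most $\frac12d^{1/p-1/2}$ at every confidence. The optimum is larger by a factor of order $K^{1/2-1/p}$ when $L\le K\le d$.

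## 5. No-Go Results for Large Classes

A *walk* $W_t$ is a continuous-time random walk on a lattice in $\mathbb R^d$, with finitely many symmetric jump rates $\nu(v)$. Its characteristic function is $e^{-t\psi}$, where
$$\psi(\xi)=\sum_v\nu(v)(1-\cos\langle\xi,v\rangle).$$
Every order-of-magnitude bound comes from the following test.

**Proposition 5.1.** Suppose $T$ has an $(\varepsilon,\delta,n)$-useful scheme. Let $W_t$ be a walk with $\mathbb P(\|W_1\|<1)\le\delta/(2n^2)$. Let $Z$ be a random vector in the same lattice with $\mathbb P(\|Z\|\le\varepsilon)>0.9$ and characteristic function $\hat Z\ge0$. Then
$$\Psi:=\sup\{\psi(\xi):\hat Z(\xi)\ge\delta\}\ge c(K+L).$$

Informally, robustness forces the likelihood functions of the scheme to carry low frequencies. These become low-degree functions on a random cube spanned by jumps of the walk. Such functions cannot single out one of $n$ random vertices.

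Appendix B proves the proposition and deduces both the upper bound in Theorem 3.2 and the upper bound below.

**Theorem 5.2.** Every $d$-dimensional normed space satisfies
$$c\,a/d\le R(T;n,\delta)\le CK/\sqrt b.$$

The exact constant requires a finer argument, given in Appendix C. It has the following consequence.

**Corollary 5.3.** If $K\to\infty$, $L/K\to\beta$ and $(\log\dim T)/K\to\infty$, then $\limsup R(T;n,\delta)$ is at most the limit attained by Gaussian noise in $\ell_2$.

*Proof.* Usefulness passes to subspaces. By the Dvoretzky–Milman theorem, $T$ has a $(1+\eta)$-Euclidean subspace of dimension at least $c_\eta\log\dim T$. Apply Theorem 3.3 and let $\eta\to0$. ∎

**Discussion.** Verifying confidence $1-\delta$ by sampling takes $\Omega(1/\delta)$ evaluations of the base classifier. Theorem 3.2 gives $R\le C\sqrt{K/b}$ for every $p$. In words:

> *If a scheme chosen before the data can certify every dataset of size $n$ at an $\varepsilon$ fraction of its $\ell_p$ margin, then its Monte Carlo certificates need $\min(n,e^d)^{\Omega(\varepsilon^2)}$ samples.*

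This covers denoisers applied after the noise, since they are part of the base classifier. It does not cover noise added to a representation learned from the dataset. It is also a worst-case statement, and natural data may be easier.

## 6. Conclusion

Asking a scheme to separate classes turns the cotype barrier into one end of a law that depends on the size of the dataset. We have determined that law up to constants for all $\ell_p$ norms, and exactly in the limit for $p\le2$. We do not know the exact constants for $p>2$, or whether $K$ can be replaced by $\sqrt K$ in Theorem 5.2.

## Appendix A. Additive Constructions

We finish the lower bounds in Theorems 3.2 and 5.2. Robustness is equivalent to the implication $q_y(\varphi)\le\delta\Rightarrow q_x(\varphi)\le1/2$ for $\|x-y\|\le\varepsilon$. We use three elementary facts.

- If additive noise has norm below $1/2$ with probability at least $1-\delta$, then choosing the nearer class gives accuracy for every $n$.
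- We have $\mathbb P(\mathrm{Gamma}(k)\ge u)\le2^ke^{-u/2}$. This is at most $\delta$ when $k\le d$ and $u\ge2(d+K)$.
- If $P(\varphi)\ge4/9$ and $Q(\varphi)\le10\delta$, then
$$\mathrm{KL}(P\|Q)\ge\tfrac49(K-\log10)-\log2>K/15.\tag{1}$$

### A.1. Any Norm

Use noise with density proportional to $e^{-s\|z\|}$ (Hardt and Talwar, 2010), where $s=4(d+K)$. Its norm is distributed as $\mathrm{Gamma}(d)/s$, which gives accuracy. A shift of norm at most $(K-\log2)/s$ changes the density by a factor at most $1/(2\delta)$, which gives robustness.

Thus $R\ge ca/d$. This also settles the case $K\ge d$ of Theorem 3.2.

From now on $K<d$ and $p<\infty$. The case $p=\infty$ follows by letting $p\to\infty$, since all constants are universal. Let $Y$ have density proportional to $e^{-\|z\|_p^p}$, so that $\|Y\|_p^p\sim\mathrm{Gamma}(d/p)$. Shifting one coordinate by $t$ costs KL divergence
$$\Delta(t)=\mathbb E\big[\tfrac12|Y_1+t|^p+\tfrac12|Y_1-t|^p-|Y_1|^p\big].$$

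### A.2. The Case $p\le2$ and $b=d$

Use the noise $\sigma Y$ with $\sigma=\frac12(4d)^{-1/p}$. It is accurate by the first two facts. Clarkson's inequality gives $\Delta(t)\le|t|^p$. By (1), the scheme is robust at radius $\sigma(K/15)^{1/p}\ge c(a/b)^{1/p}$.

### A.3. The Case $p\ge2$

Smooth bounded noise has been used for a related purpose in differential privacy (Dagan and Kur, 2022). We also add a wider component, which dominates small shifts of the main one.

Let $\eta=c_1K/d\le1/2$ for a small constant $c_1$, and put
$$g_0(u)=\tfrac{15}{16}(1-u^2)_+^2,\qquad g_1=(1-\eta)g_0+\tfrac\eta4\mathbf 1_{[-2,2]}.$$
Let $q_x^i$ be the law of $x+U+Y$, where $U\sim g_i^{\otimes d}$ is independent of $Y$. Set $q_x=0.9q_x^0+0.1q_x^1$.

We prove robustness at radius $r=\frac18\sqrt\eta\,d^{1/p}$ and accuracy at distance $Cb^{1/p}$. Rescaling then gives $R\ge cK^{1/2}d^{1/p-1/2}b^{-1/p}$, as required.

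**Robustness.** The derivative $g_0'$ is Lipschitz, and $(g_0')^2\le Cg_0$. So for $|t|\le\sqrt\eta$,
$$|g_0(u-t)-g_1(u)|\le C\big(\sqrt{\eta g_0(u)}+\eta\big).$$
Since $g_1\ge(g_0+\eta)/4$ on $[-2,2]$, bounding KL by $\chi^2$ gives $\mathrm{KL}(g_0(\cdot-t)\|g_1)\le C\eta$.

For $|t|>\sqrt\eta$, Taylor's theorem and $\mathbb E|Y_1|^{p-2}\le1$ give
$$\Delta(t)\le8^p(t^2+|t|^p)\le2\cdot8^p\eta^{1-p/2}|t|^p.$$

Let $\|x-y\|_p\le r$. Assign the coordinates of $x-y$ of size at most $\sqrt\eta$ to $U$, and the others to $Y$. By data processing,
$$\mathrm{KL}(q_x^0\|q_y^1)\le C\eta d+2\eta d\le K/15$$
when $c_1$ is small. If $q_y(\varphi)\le\delta$ and $q_x(\varphi)>1/2$, then $q_y^1(\varphi)\le10\delta$ and $q_x^0(\varphi)>4/9$. This contradicts (1).

**Accuracy.** If $b=d$, it suffices that $\|U+Y\|_p<4d^{1/p}$ with probability at least $1-\delta$.

Suppose $b=K+L$. Let $f,f'$ be coordinate densities of $U+Y$, each from either component. Consider their affinity $\mathcal A(t)=\int\sqrt{f(u)f'(u-t)}\,du$.

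For $|t|\ge16$, splitting the line at $t/2$ gives
$$\mathcal A(t)\le2\,\mathbb P(|Y_1|\ge|t|/4)^{1/2}\le e^{-|t/12|^p}.$$
For $|t|\le16$, the two laws have bounded second moments and their means differ by $|t|$. Cauchy–Schwarz then gives $t^2\le C(1-\mathcal A(t))$. In both ranges $\mathcal A(t)\le e^{-(c|t|)^p}$.

Hence $q_x$ and $q_y$ have affinity at most $2e^{-(c\|x-y\|_p)^p}$. Return the label of the most likely data point. By a union bound, the error is at most $n$ times the largest affinity between the classes. This is at most $\delta$ at distance $Cb^{1/p}$. ∎

## Appendix B. Proofs of the Order-of-Magnitude Upper Bounds

### B.1. From Schemes to Sets

Fix a useful scheme and a walk. Let $G$ be its lattice modulo a large period, and identify $G$ with a box of lattice points. The finitely many measures $q_x$, $x\in G$, have densities $f_x$ with respect to a common measure on $\Omega$.

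Equip $\mathcal M=G\times\Omega\times(0,\infty)$ with the product of the uniform probability measure, this common measure and Lebesgue measure. With $N=1/(2\delta)$, define
$$A=\{(x,\omega,t):t<f_x(\omega)\},\qquad B=\{(x,\omega,t):t<Nf_x(\omega)\}.$$
Then $|A|=1$ and $|B|=N$, and $B$ is a dilate of $A$ in the last coordinate.

Translations act on the first coordinate. Put $P_ZF(z)=\mathbb EF(z+Z)$ and $P_t=P_{W_t}$. These operators are Fourier multipliers on $G$, with symbols $\hat Z$ and $e^{-t\psi}$. Norms and inner products of functions on $\mathcal M$ are those of $L^2(\mathcal M)$.

A *cube of size $\theta$* is a Poisson family $V=(V_1,\dots,V_k)$ of vectors with intensity $2\theta\nu$. The restriction of $F$ to the cube based at $z$ is
$$F_{z,V}(\sigma)=F\Big(z+\sum_j\sigma_jV_j\Big),\qquad\sigma\in\{0,1\}^k.$$
Cubes carry the uniform probability measure. By Poisson thinning, the difference of two independent vertices is distributed as $W_\theta$.

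Let $T_r$ multiply the degree $j$ part of a function on the cube by $r^j$. For all $r\ge0$,
$$\int\mathbb E_V\|T_rF_{z,V}\|_2^2\,dz=\langle F,e^{-(1-r^2)\theta\psi}F\rangle.\tag{2}$$
Indeed, distinct characters of $G$ are orthogonal after integration in $z$. The character $\xi$ contributes
$$\prod_j\Big(1-\tfrac12(1-r^2)(1-\cos\langle\xi,V_j\rangle)\Big),$$
whose Poisson average is $e^{-(1-r^2)\theta\psi(\xi)}$.

We use the inequalities of Bonami (1970): $\|\phi\|_4\le\|T_{\sqrt3}\phi\|_2$, and $\|T_r\phi\|_2\le\|\phi\|_{1+r^2}$ for $0\le r\le1$.

**Lemma B.1.** Suppose $\mathbb P(\|Z\|\le\varepsilon)>0.9$ and $\mathbb P(\|W_\theta\|<1)\le\delta/(2n^2)$. For cubes of size $\theta$, let $\mu(z,V)$ be the fraction of vertices in $A$. If the period is large enough, then
$$\langle\mathbf 1_A,P_Z\mathbf 1_B\rangle\ge0.45,\tag{3}$$
$$\langle\mathbf 1_A,P_\theta\mathbf 1_A\rangle\le3\delta,\tag{4}$$
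$$\int\mathbb E_V\min(\mu,n\mu^2)\,dz\le12\delta.\tag{5}$$
With $B$ in place of $A$, (5) holds with the bound $12\delta N=6$.

*Proof.* Each experiment below starts at a uniform point of $G$. The probability that it wraps around the box tends to zero as the period grows.

Let $\|x-y\|\le\varepsilon$ and $\varphi=\mathbf 1\{f_x>Nf_y\}$. Then
$$\int\min(f_x,Nf_y)=1-q_x(\varphi)+Nq_y(\varphi)\ge\tfrac12,$$
because either $q_y(\varphi)>\delta$ or $q_x(\varphi)\le1/2$. Averaging gives (3). If $\|x-y\|\ge1$, accuracy gives $\int\min(f_x,f_y)\le2\delta$, and (4) follows.

For (5), draw independent vertices $x_1,\dots,x_n,y_1,\dots,y_n$ of one random cube in $G$. With probability at least $1-\delta$ the two classes are at distance at least 1. So accuracy gives
$$\mathbb E\int\min\Big(\sum_if_{x_i},\sum_if_{y_i}\Big)\le3n\delta.$$

Let $S$ and $S'$ count the indices with $f_{x_i}(\omega)>t$ and $f_{y_i}(\omega)>t$, respectively. The integrand is at least $\int\min(S,S')\,dt$. Given the cube and $(\omega,t)$, the counts are independent $\mathrm{Bin}(n,\mu)$ variables. With $0/0=0$,
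$$\mathbb E\min(S,S')\ge\mathbb E\frac{SS'}{S+S'}=\mathbb E\frac{n^2\mu^2}{2+\mathrm{Bin}(2n-2,\mu)}\ge\frac{n^2\mu^2}{2+2n\mu}\ge\frac n4\min(\mu,n\mu^2).$$
This proves (5). The statement for $B$ follows by dilation. ∎

### B.2. Proof of Proposition 5.1

Take $\theta=1$, and let $\Pi$ project onto the frequencies where $\hat Z\ge\delta$.

**Pairs.** The operator $P_Z$ is positive semidefinite, and $\langle\mathbf 1_B,P_Z\mathbf 1_B\rangle=N\langle\mathbf 1_A,P_Z\mathbf 1_A\rangle$. So (3) and Cauchy–Schwarz give $\langle\mathbf 1_A,P_Z\mathbf 1_A\rangle\ge0.45\sqrt{2\delta}$. Hence
$$\|\Pi\mathbf 1_A\|^2\ge0.45\sqrt{2\delta}-\delta\ge\sqrt\delta/2.$$
By (4), $e^{-\Psi}\sqrt\delta/2\le3\delta$. Thus $\Psi\ge K/2-\log6\ge K/10$.

**Classes.** Put $F=\Pi P_Z\mathbf 1_B$. Then $\|F\|\le\sqrt N$ and $\|F-P_Z\mathbf 1_B\|\le\delta\sqrt N\le0.08$.

Write the left side of (3) as an integral of averages over cubes. Since $P_Z\mathbf 1_B\le1$, the cubes with $\mu>1/n$ contribute at most $12\delta\le0.12$ by (5). On the other cubes, replacing $P_Z\mathbf 1_B$ by $F$ costs at most $0.08$ in total. On each of them, the average of $\mathbf 1_AF$ is at most
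$$\mu^{3/4}\|F_{z,V}\|_4\le n^{-1/4}\mu^{1/2}\|T_{\sqrt3}F_{z,V}\|_2.$$
Cauchy–Schwarz and (2) now give $1/4\le n^{-1/4}\sqrt N\,e^\Psi$. Therefore $L/4\le\Psi+K\le11\Psi$. ∎

### B.3. The Upper Bound in Theorem 3.2

If $K>d/88$, the bound $R\le1$ suffices. Otherwise replace $n$ by $\min(n,\lfloor e^{d/88}\rfloor)$. Then $k=44(K+L)$ is at most $d$, and at least a constant times the original $b$.

Let each coordinate of the walk jump by $\pm h$ at total rate $k/d$, where $h=(6/k)^{1/p}$. The number of coordinates that jump exactly once by time 1 is binomial with mean at least $k/e$. By Chernoff's bound, it is below $k/6$ with probability at most $e^{-k/(8e)}\le(\delta/n)^2$. So the walk meets the hypothesis of Proposition 5.1.

**The case $p\le2$.** Take $Z=W_s$ with $s=\varepsilon^p/100$. Since $|j|^p\le j^2$ for integers $j$, we have $\mathbb E\|Z\|_p^p\le6s$. Thus $\mathbb P(\|Z\|_p>\varepsilon)\le0.06$. Here $\Psi\le K/s$, so the proposition gives $\varepsilon^p\le CK/b$.

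**The case $p\ge2$.** Let $j=\lceil hd^{1/p}/\varepsilon\rceil\le2hd^{1/p}/\varepsilon$, and work in the lattice $(h/j)\mathbb Z^d$. Let the coordinates of $Z$ be independent, each equal to $h/j$ times the difference of two fair bits. Then $\|Z\|_p\le\varepsilon$. With $u_i=h\xi_i/j$,
$$0\le\hat Z(\xi)\le\exp\Big(-\tfrac12\sum_i(1-\cos u_i)\Big),\qquad\psi(\xi)=\frac kd\sum_i(1-\cos ju_i).$$
Since $1-\cos ju\le j^2(1-\cos u)$, we get $\Psi\le2Kj^2k/d$. The proposition gives $d\le CKj^2$, that is, $\varepsilon^2\le CKb^{-2/p}d^{2/p-1}$. ∎

### B.4. The Upper Bound in Theorem 5.2

As before, we may assume $K,L\le d/4$. Choose coordinates in which a uniform point $U$ of the unit ball has identity covariance.

The ball has volume at most $(2\pi e)^{d/2}$, because Gaussians maximize entropy. The marginals of $U$ along unit vectors are symmetric and log-concave with variance 1. Their densities are therefore unimodal and at most 1. Integration by parts gives $|\hat U(\xi)|\le2/|\xi|$.

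Take the nearest-neighbor walk on $h\mathbb Z^d$ with $\operatorname{Cov}(W_1)=e^3I$, so that $\psi(\xi)\le e^3|\xi|^2/2$. By the central limit theorem and the volume bound,
$$\limsup_{h\to0}\mathbb P(\|W_1\|<1)\le e^{-d}<\delta/(2n^2).$$

Let $j=\lceil K\rceil$, and let $Z$ be the sum of $2j$ independent uniform lattice points in the ball of radius $\varepsilon/(2j)$. Then $\|Z\|\le\varepsilon$ and $\hat Z\ge0$.

As $h\to0$, the characteristic function of one summand approaches $\hat U(\varepsilon\xi/2j)$ uniformly on $[-\pi/h,\pi/h]^d$. To see this, spread each lattice point over its cell. The resulting densities converge in $L^1$. Spreading multiplies the transform by a factor that is at least $(2/\pi)^d$ on this domain and tends to 1 on bounded sets, while $\hat U$ vanishes at infinity.

If $\hat Z(\xi)\ge\delta$, the transform of one summand has modulus at least $e^{-1/2}>1/2$. For small $h$ this forces $|\xi|\le8j/\varepsilon$. Hence $\Psi\le CK^2/\varepsilon^2$, and Proposition 5.1 finishes the proof. ∎

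## Appendix C. Proof of the Upper Bound in Theorem 3.3

Fix $\varepsilon>0$ for which useful schemes exist along a subsequence, and fix $\theta>\varepsilon^{-p}\ge1$. We prove that
$$E(\theta/2,\beta)\ge1.\tag{6}$$
This gives $\theta\ge2\Gamma^*(1,\beta)$. Letting $\theta\downarrow\varepsilon^{-p}$ then proves the theorem.

Choose $s_0\in(1/\theta,\varepsilon^p)$, and then $r_0>0$ with $s_0\theta e^{-r_0\theta}>1$. Let each coordinate of the walk jump by $\pm h$ at total rate $r_0$, where $dr_0h^p=s_0$.

The law of large numbers and $|j|^p\le j^2$ give $\mathbb P(\|W_1\|_p\le\varepsilon)\to1$. Counting the coordinates with exactly one jump gives $\mathbb P(\|W_\theta\|_p<1)\le e^{-\Omega(d)}$. Since $d/K\to\infty$, Lemma B.1 eventually applies with $Z=W_1$.

Fix $\eta\in(0,1/4)$, and put $M=\lceil\eta^{-4}\rceil$ and $\tau=\eta/M$. We take $K$ large in terms of $\eta$. Constants in $O(\cdot)$ depend only on $\theta$ and $\beta$.

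We will use robustness to find a function below $\mathbf 1_B$ that has large norm and decays slowly under the walk. We then show that such a function conflicts with accuracy unless (6) holds.

### C.1. Entropy Bounds the Spectrum

The next lemma is a finite-time analogue of Ledrappier's (1990) inequality between entropy and four times the bottom of the spectrum. The factor 4 is what makes the final constant exact.

**Lemma C.1.** Let $S\subseteq\mathcal M$ have finite measure, and suppose $\int_SP_1\mathbf 1_A\ge\gamma>0$. Then the operator $\mathbf 1_SP_\tau\mathbf 1_S$ has norm at least $\gamma^2e^{-\tau\lambda_0}$, where
$$\sqrt{\lambda_0}=\sqrt{\frac{\log(|S|/\gamma^2)}{4(1-\eta)}}+\frac1{\gamma\sqrt\eta}.$$

*Proof.* Put $u=P_{1-\eta}\mathbf 1_A$, $g=P_\eta\mathbf 1_S$ and $H=g\sqrt u$. Since $\int u=1$ and $\int gu\ge\gamma$, we have $\|H\|\ge\gamma$. Write $F^v(z)=F(z+v)$.

We begin with a standard semigroup interpolation (see Chafaï, 2004). Let $\Theta(x)$ be $x\log x$ or $x^2$. In both cases
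$$D(y,x)=\Theta(y)-\Theta(x)-\Theta'(x)(y-x)$$
is jointly convex. Differentiating $P_s\Theta(P_{t-s}F)$ in $s$ and applying Jensen's inequality gives
$$\begin{aligned}P_t\Theta(F)-\Theta(P_tF)&=\int_0^tP_s\sum_v\nu(v)D\big((P_{t-s}F)^v,P_{t-s}F\big)\,ds\\&\ge t\sum_v\nu(v)D\big((P_tF)^v,P_tF\big).\end{aligned}$$

Apply this to $\mathbf 1_A$ with $x\log x$, and to $\mathbf 1_S$ with $x^2$. From here on $D$ refers to $x\log x$. We obtain the pointwise bounds
$$\sum_v\nu(v)D(u^v,u)\le\frac{u\log(1/u)}{1-\eta},\qquad\sum_v\nu(v)(g^v-g)^2\le\frac1\eta.\tag{7}$$
On each copy of $G$, the function $u$ is either positive or identically zero, and we discard copies of the second kind.

We have $D(y,x)+D(x,y)=(y-x)\log(y/x)\ge4(\sqrt y-\sqrt x)^2$. Also,
$$|H^v-H|\le\min(g,g^v)\,\big|\sqrt{u^v}-\sqrt u\big|+|g^v-g|\sqrt{u+u^v}.$$
Insert this in $\langle H,\psi H\rangle=\frac12\sum_v\nu(v)\int(H^v-H)^2$. The triangle inequality, the symmetry $(z,v)\mapsto(z+v,-v)$ and (7) give
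$$\langle H,\psi H\rangle^{1/2}\le\Big(\frac1{4(1-\eta)}\int g^2u\log\frac1u\Big)^{1/2}+\eta^{-1/2}.$$

By Jensen's inequality and $\int g^2\le|S|$, the integral is at most $\|H\|^2\log(|S|/\gamma^2)$. So $\langle H,\psi H\rangle\le\lambda_0\|H\|^2$. Jensen's inequality for the spectral measure of $H$ then gives $\langle H,P_\tau H\rangle\ge\gamma^2e^{-\tau\lambda_0}$.

Finally, $H$ is the average of the functions $H_w=\sqrt u\,\mathbf 1_S(\cdot+w)$ over $w\sim W_\eta$. The quadratic form of $P_\tau$ is convex, so $\langle H_w,P_\tau H_w\rangle\ge\langle H,P_\tau H\rangle$ for some $w$. This $H_w$ has norm at most 1 and is supported on a translate of $S$. ∎

### C.2. Slowly Decaying Functions Are Spread Out on Cubes

For $\phi\ge0$ on a cube, define
$$\|\phi\|_{[\kappa]}=\sup\{\mathbb E\,\phi\chi:\ 0\le\chi\le e^{\kappa/2},\ \mathbb E\chi^2\le1\}.$$
This is monotone and sublinear in $\phi$, and at most $\|\phi\|_2$. For the indicator of a set of density $\mu$, we have $\|\phi\|_{[L]}^2\le\min(\mu,n\mu^2)$.

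**Lemma C.2.** Let $F\ge0$ be a nonzero function in $L^2(\mathcal M)$. Suppose $P_\tau F\ge e^{-\tau\lambda}F$ pointwise, where $0\le\lambda\le K$. Then, for cubes of size $\theta$,
$$\int\mathbb E_V\|F_{z,V}\|_{[L]}^2\,dz\ge e^{-E(2\theta\lambda,L)-O(\eta K)}\|F\|^2.$$

*Proof.* Write $E=E(2\theta\lambda,L)$. We split the cube into $M$ independent cubes of size $\theta/M$.

**One step.** For a cube of size $\theta/M$ and an integer $\kappa\ge1$, set $F'(z,V)=\|F_{z,V}\|_{[\kappa]}$. Define the loss $w(\kappa)\ge0$ by $\|F'\|^2=e^{-w(\kappa)}\|F\|^2$, where the left side also averages over $V$.

Sublinearity and monotonicity give $P_\tau F'\ge e^{-\tau\lambda}F'$. So we can append $V$ to $\Omega$ and repeat the step with $F'$.

We claim that for each $\rho\in[\eta,1]$, some $\kappa$ satisfies
$$w(\kappa)+\rho\kappa\le(E+\rho L+2\eta K)/M.\tag{8}$$

Let $\phi^*$ be the decreasing rearrangement of $\phi$. Testing on the largest $e^{-\kappa}$ fraction of its values gives $\|\phi\|_{[\kappa]}\ge e^{-\kappa/2}\phi^*(e^{-\kappa})$. Splitting $(0,1]$ at the points $e^{-\kappa}$ yields
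$$\|\phi\|_{2/(1+\rho)}\le e\sum_{\kappa\ge1}e^{-\rho\kappa/2}\|\phi\|_{[\kappa]}.$$

By Jensen's inequality for the spectral measure,
$$\langle F,P_tF\rangle\ge\langle F,P_{t+\tau}F\rangle\ge e^{-\lambda(t+\tau)}\|F\|^2\qquad(t\ge0).$$
Now use (2) and Bonami's inequality with $r^2=(1-\rho)/(1+\rho)$, followed by Minkowski's inequality. We get
$$\exp\Big(-\frac{\theta\lambda\rho}{M(1+\rho)}-\frac{\lambda\tau}2\Big)\le e\sum_{\kappa\ge1}e^{-(w(\kappa)+\rho\kappa)/2}.$$

If $m=\min_\kappa(w(\kappa)+\rho\kappa)$, then $w\ge0$ bounds the last sum by $e^{-m/2}(m+3)/\rho$. Hence
$$m\le\frac{2\theta\lambda\rho}{M(1+\rho)}+\lambda\tau+O(\log K).$$
Since $2\theta\lambda\rho/(1+\rho)\le E+\rho L$ and $\lambda\tau\le\eta K/M$, this proves (8) for large $K$.

**Choosing the steps.** We choose $\rho$ at each step by the approachability rule of Blackwell (1956). If step $j$ has level $\kappa_j$ and loss $w_j$, put
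$$e_j(\rho)=w_j+\rho\kappa_j-(E+\rho L+2\eta K)/M,\qquad y_j=(e_j(\eta),e_j(1))\in\mathbb R^2.$$
Let $Y_j$ be the coordinatewise positive part of $y_1+\dots+y_j$, with $Y_0=0$.

At step $j$, take $\rho$ to be the average of $\eta$ and $1$ weighted by the two coordinates of $Y_{j-1}$. If $Y_{j-1}=0$, take $\rho=1$. Choose $\kappa_j$ by (8). Since $e_j$ is affine, $\langle Y_{j-1},y_j\rangle\le0$. Therefore
$$|Y_j|^2\le|Y_{j-1}+y_j|^2\le|Y_{j-1}|^2+|y_j|^2.$$

Inequality (8) also gives $|y_j|=O(K/(\eta M))$. Thus $|Y_M|=O(K/(\eta\sqrt M))=O(\eta K)$.

So the totals $w=\sum_jw_j$ and $\kappa=\sum_j\kappa_j$ satisfy $w+\rho(\kappa-L)\le E+O(\eta K)$ for both $\rho=\eta$ and $\rho=1$. Use the first when $\kappa\le L$ and the second otherwise. This gives
$$w+(\kappa-L)_+\le E+O(\eta K).$$

**Combining the steps.** Multiply the optimal test functions $\chi$ of the successive steps, each chosen conditionally on the coordinates of the later cubes. The product has second moment at most 1 and is bounded by $e^{\kappa/2}$. So the final function is at most $\|F_{z,V}\|_{[\kappa]}$, where $V$ is the full cube of size $\theta$.

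Rescaling $\chi$ gives $\|\phi\|_{[L]}\ge e^{-(\kappa-L)_+/2}\|\phi\|_{[\kappa]}$, and the lemma follows. ∎

### C.3. Proof of (6)

Let $u=P_1\mathbf 1_A$. By (3), $\int_Bu\ge0.45$. The part of $B$ where $u\le\delta/10$ contributes at most $0.05$. Divide the remaining range of $\log(1/u)$ into at most $2/\eta$ intervals of length $\eta K$.

With $\gamma=\eta/10$, we obtain $I\le(1+2\eta)K$ such that
$$S=B\cap\{e^{-I}<u\le e^{-I+\eta K}\}\qquad\text{satisfies}\qquad\int_Su\ge2\gamma.$$
Since $\int u=1$, we have $|S|\le e^I$.

The value $I$ is comparable to $K$. Indeed, (4) and Jensen's inequality give
$$3\delta\ge\langle\mathbf 1_A,P_{2\theta}\mathbf 1_A\rangle\ge\|u\|^{2\theta}\ge(2\gamma e^{-I})^\theta,$$
so $I\ge K/(2\theta)$ for large $K$.

Put $\lambda=I/4+\eta K\le K$. For large $K$, Lemma C.1 shows that $\mathbf 1_{S'}P_\tau\mathbf 1_{S'}$ has norm at least $e^{-\tau\lambda}$ for every $S'\subseteq S$ with $\int_{S'}u\ge\gamma$.

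On each copy of $G$, let $F$ be the pointwise supremum of all functions satisfying
$$0\le F\le\mathbf 1_B,\qquad P_\tau F\ge e^{-\tau\lambda}F.\tag{9}$$
The supremum satisfies (9) as well. It is measurable, because it depends only on the section of $B$, and there are finitely many possible sections.

Let $S'=S\cap\{F<1\}$, and suppose $\int_{S'}u\ge\gamma$. Then on some copy of $G$, the nonnegative symmetric matrix $\mathbf 1_{S'}P_\tau\mathbf 1_{S'}$ has top eigenvalue at least $e^{-\tau\lambda}$. A nonnegative eigenvector for it, scaled to have maximum 1, satisfies (9). This forces $F=1$ at a point of $S'$, a contradiction.

Hence $\int_{S\cap\{F=1\}}u\ge\gamma$. Since $u\le e^{-I+\eta K}$ on $S$, we get $\|F\|^2\ge\gamma e^{I-\eta K}$.

Now combine $F\le\mathbf 1_B$, inequality (5) for $B$, and Lemma C.2:
$$6\ge\int\mathbb E_V\|F_{z,V}\|_{[L]}^2\,dz\ge\exp\big(I-E(2\theta\lambda,L)-O(\eta K)\big).$$

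The function $E$ is homogeneous of degree one, Lipschitz, and nonincreasing in its second argument. Taking logarithms and dividing by $I$ gives $E(\theta/2,L/I)\ge1-O(\eta)$. Since $L/I\ge\beta-O(\eta)$, it follows that $E(\theta/2,\beta)\ge1-O(\eta)$. Letting $\eta\to0$ proves (6). ∎
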